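# Time-Uniform, Dimension-Free Accuracy of the Discriminative Kalman Filter

Claude

*Autonomous unpublished manuscript*

> *Gutta cavat lapidem.* ("Dripping water hollows a stone.")
>
> Ovid, *Epistulae ex Ponto*

## Preface

The discriminative Kalman filter (DKF) replaces the law of a hidden state given one observation by a Gaussian, and it commits this error again at every step. Burkhart [Bur18] proved that the DKF is consistent at each fixed time when that law becomes Gaussian and the posteriors collapse to a point.

We show that the collapse is unnecessary and that the errors do not accumulate. If the Gaussian model has expected relative entropy error $\varepsilon$, the filter has error at most $9\varepsilon/(1-\rho)^2$, where $\rho$ is the maximal correlation between consecutive states. This holds at all times, in all dimensions, and for every observation model. It is optimal up to the factor 9. We also give the optimal time-uniform rate in total variation, and we prove that an accurate Gaussian model is necessary for an accurate filter.

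## 1 Introduction

Let hidden states $Z_t\in\mathbb R^d$ and observations $X_t$ follow the Bayesian network

$$\begin{array}{ccccccc} Z_1&\to&\cdots&\to&Z_{t-1}&\to&Z_t\\ \downarrow&&&&\downarrow&&\downarrow\\ X_1&&&&X_{t-1}&&X_t\end{array}$$

Write $\eta_d(\cdot;\mu,\Sigma)$ for the Gaussian density. The states are stationary, with marginal and transition densities

$$p(z)=\eta_d(z;0,S),\qquad \tau(y,z)=\eta_d(z;Ay,\Gamma),\qquad S=ASA^\top+\Gamma,$$

where $S$ and $\Gamma$ are positive definite. The observations lie in a standard Borel space, and the law of $X_t$ given $Z_t$ does not depend on $t$. We ask only that $Z_t$ have a conditional density $u_t$ given $X_t$. The Bayesian filter is the conditional density $p_t$ of $Z_t$ given $X_{1:t}$.

The DKF approximates $u_t$ by $u_t'=\eta_d(\cdot;f_t,Q_t)$, where $f_t=f(X_t)$ and $Q_t=Q(X_t)$ for measurable functions $f$ and $Q$. Starting from $\mu_0=0$ and $\Sigma_0=S$, it computes

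$$\begin{aligned} M_{t-1}&=A\Sigma_{t-1}A^\top+\Gamma,\\ \Sigma_t&=(Q_t^{-1}+M_{t-1}^{-1}-S^{-1})^{-1},\\ \mu_t&=\Sigma_t(Q_t^{-1}f_t+M_{t-1}^{-1}A\mu_{t-1}),\end{aligned}\tag{1}$$

and returns $p_t'=\eta_d(\cdot;\mu_t,\Sigma_t)$.

Earlier work bearing on the accuracy of (1) falls into three groups.

1. *Consistency of the DKF.* The main theorem of [Bur18, §2.6.1 and §3.2] considers a sequence of observation models. It assumes that $u_t-u_t'$ tends to zero in total variation and that both $u_t$ and $p_t$ concentrate at $Z_t$, all in probability. It concludes that $p_t-p_t'$ tends to zero in the same sense for each fixed $t$. The result also appears in [Bur+20], and we know of no stronger one. It gives no rate. Its conclusion holds equally for the "robust" DKF, which drops the term $-S^{-1}$ from (1).

2. *Perturbation of general filters.* Time-uniform bounds are classical for finite-state or uniformly mixing signals [BK98; LO04], conditions that Gaussian autoregressions do not satisfy. Del Moral and Gerber [DG26] treat noncompact models and bound the global error by $C\Delta\log(1+1/\Delta)$, where $\Delta$ is the largest local error. Their constant depends on the likelihood. They also impose a condition on the observation sequence which data drawn from their state-space models satisfy only over finite horizons. González et al. [Gon+26] treat random observations, but with a correctly specified likelihood. Carrillo et al. [Car+22] bound the error of the mean-field ensemble Kalman filter in near-Gaussian problems over a finite horizon.

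3. *Comparison through local conditionals.* Approximate tensorization bounds a joint relative entropy by a sum of single-site errors [ALZ24]. Such a sum grows with the number of sites. Stein's method bounds marginals independently of that number, in terms of errors in the gradient of the log-density [CLT24]. Here $u_t$ need not be continuous.

Our approach is closest to the third group. We compare the two laws of the whole path $Z_{1:t}$, and we regard the neighbors of each state as Gaussian measurements of it. Verdú's identity [Ver10] then converts entropy errors into estimation errors. The proof also borrows Agmon's exponential weights [Agm82] and the level-set argument from Cheeger inequalities [LS88].

## 2 Approximation Accuracy

We write $\|\cdot\|$ for the $L_1$ norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\preceq$ for the semidefinite order, and $|v|_M^2=v^\top Mv$. Expectations refer to the true model. The quality of the Gaussian model is measured by

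$$\varepsilon=\mathbb E\,\mathrm{KL}(u_t\|u_t'),\qquad \delta=\mathbb E\|u_t-u_t'\|,\qquad K=\mathbb E|Z_t-f_t|^2_{Q_t^{-1}}.$$

None of these depends on $t$. The errors of the filter are

$$D_t=\mathbb E\,\mathrm{KL}(p_t\|p_t'),\qquad \Delta_t=\mathbb E\|p_t-p_t'\|.$$

Finally, set

$$\rho=\|S^{-1/2}AS^{1/2}\|_{\rm op}<1,\qquad J_-=\Gamma^{-1}-S^{-1},\qquad J_+=A^\top\Gamma^{-1}A.$$

**Theorem 1.** *Suppose that for all $x$*

A1. *$0\prec Q(x)\preceq S$;*

A2. *$J_-\preceq\beta Q(x)^{-1}$ and $J_+\preceq\beta Q(x)^{-1}$ for a constant $\beta$. (Given A1, this always holds with $\beta=\rho^2/(1-\rho^2)$.)*

*Then for every $t\ge1$*

C1. *$D_t\le 9\varepsilon/(1-\rho)^2$;*

C2. *$D_t\le 15(1+\beta)^3\varepsilon$;*

C3. *$\Delta_t\le 6(1+2\beta)^2\,t\,\delta$;*

C4. *$\Delta_t\le c_\beta\,\delta\log\big(e+(K+d)/\delta\big)$ if $\delta>0$, where $c_\beta$ depends only on $\beta$;*

C5. *$\delta\le 6(1+\beta)(\Delta_t+2\Delta_{t-1})$ if $t\ge2$.*

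*Remark 2.* A1 is the semidefinite form of the condition that [Bur18, §2.4] imposes to make (1) well defined. The parenthetical claim in A2 holds because $S^{1/2}J_\pm S^{1/2}$ both have norm $\rho^2/(1-\rho^2)$. Informative observations allow a smaller $\beta$. For instance, if $A=aI$ and $Q\preceq c\,\Gamma$, then $\beta=c$ works however close $a$ is to 1.

*Remark 3.* For every $\rho$, the constant 9 in C1 cannot be replaced by a number below 1. In C4, neither the logarithm nor the dependence on $K$ can be removed. See Section 4.

*Remark 4.* The number $\varepsilon$ is the excess logarithmic loss of the regression model $(f,Q)$. Thus C1 turns a guarantee for supervised learning on single pairs $(Z_t,X_t)$ into a guarantee for filtering over an unlimited horizon.

We now return to the asymptotic setting of [Bur18]. Let $Q\wedge S$ be obtained from $Q$ by truncating the eigenvalues of $S^{-1/2}QS^{-1/2}$ at 1. A correction of this kind is used in [Bur+20].

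**Corollary 5.** *Fix $d$, $A$ and $\Gamma$. For each $n$, take an observation model and functions $f^{(n)}$ and $Q^{(n)}\succ0$. Suppose that $\|u_t-\eta_d(\cdot;f^{(n)}_t,Q^{(n)}_t)\|\to0$ in probability as $n\to\infty$. Run (1) with $f^{(n)}$ and $Q^{(n)}\wedge S$. Then $\Delta_t\to0$ for every $t$. If $f^{(n)}$ and $Q^{(n)}$ are the conditional mean and covariance of $Z_t$ given $X_t$, then $\sup_t\Delta_t\to0$.*

Under the concentration hypothesis of [Bur18], $Q^{(n)}_t\to0$ in probability. The truncation is then inactive up to any fixed time with probability tending to one. So Corollary 5 contains the earlier consistency theorem and dispenses with both of its concentration hypotheses. By C5, the remaining hypothesis is necessary for any DKF satisfying A1: consistency at two consecutive times, however late, forces $\delta\to0$.

## 3 Proof of Theorem

The proof uses Lemmas 6–8, which are stated and proved in Section 3.5. It also uses the following identity [Ver10]. Let $w$ be a density on $\mathbb R^d$ with finite second moment, let $w'$ be a Gaussian density, and let $\Lambda\succ0$. Draw $Z\sim w$ and set $Y_\lambda=(\lambda\Lambda)^{1/2}Z+N$, with $N$ an independent standard normal vector. Let $m_\lambda$ and $m'_\lambda$ be the posterior means given $Y_\lambda$ computed from the priors $w$ and $w'$. Then

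$$2\,\mathrm{KL}(w\|w')=\int_0^\infty\mathbb E|m_\lambda-m_\lambda'|_\Lambda^2\,d\lambda.\tag{2}$$

The usual statement has $\Lambda=I$, and a linear change of variables gives the general case.

### 3.1 The two laws of the path

The theorem is invariant under linear changes of coordinates, so we take $S=I$. Then $\|A\|_{\rm op}=\rho$ and $\Gamma=I-AA^\top$. If $A=0$ or $t=1$, then $p_t=u_t$ and $p_t'=u_t'$, and there is nothing to prove. Assume that $A\ne0$ and fix $t\ge2$. Set

$$\gamma=\sqrt{\beta/(1+\beta)},\qquad B_k=\Sigma_kA^\top M_k^{-1},\qquad B_{j:k}=B_jB_{j+1}\cdots B_{k-1},\qquad B_{k:k}=I.$$

Let $C$ be the covariance of $Z=Z_{1:t}$, whose blocks are $C_{kj}=A^{k-j}$ for $k\ge j$. Define the densities

$$\pi(z)\propto\eta_{td}(z;0,C)\prod_{k=1}^t\frac{u_k(z_k)}{p(z_k)},\qquad \pi'(z)\propto\eta_{td}(z;0,C)\prod_{k=1}^t\frac{u_k'(z_k)}{p(z_k)}.$$

By Bayes' rule, $\pi$ is the law of $Z$ given $X_{1:t}$. Integrating out $z_1,z_2,\dots$ in turn shows that the last marginal of $\pi'$ is $p_t'$.

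The density $\pi'$ is Gaussian. With $\mathbf Q=\mathrm{diag}(Q_k)$ and $G=\mathbf Q^{-1}-I\succeq0$, its precision is $P=C^{-1}+G$, and its mean $\nu$ satisfies $(P\nu)_k=Q_k^{-1}f_k$. The matrix $P$ is block tridiagonal, with

$$P_{k+1,k}=-\Gamma^{-1}A,\qquad P_{kk}=Q_k^{-1}+J_k,\qquad J_k=1_{\{k>1\}}J_-+1_{\{k<t\}}J_+\preceq2\beta Q_k^{-1}.$$

Call $Y$ a *measurement* of $Z_k$ if $Y=LZ_k+N$, where $N$ has law $\mathcal N(0,R)$ given $(Z_k,X_k)$, and $L$ and $R\succ0$ are functions of $X_k$. Its *information* is $H=L^\top R^{-1}L$. Its *residual* is

$$e_k(Y)=\mathbb E\big[Q_k^{-1}(Z_k-f_k)-L^\top R^{-1}N\,\big|\,X_k,Y\big].$$

Any collection of other states is a measurement of $Z_k$. Take the collection $Z_{\ne k}$ of all of them. Differentiating the log-density of $Z$ in $z_k$ shows that its information is $J_k$, and that $-L^\top R^{-1}N$ equals $\zeta_k:=(C^{-1}Z)_k-Z_k$. Hence $\xi=P(Z-\nu)$ satisfies

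$$\xi_k=Q_k^{-1}(Z_k-f_k)+\zeta_k,\qquad e_k:=e_k(Z_{\ne k})=\mathbb E[\xi_k\mid X_{1:t},Z_{\ne k}].\tag{3}$$

By the Markov property, $e_k$ depends only on $X_k$ and the neighbors of $Z_k$.

### 3.2 Relative entropy

Assume $\varepsilon<\infty$. Lemma 7 provides a nondecreasing function $\alpha$ such that

$$\mathbb E|e_k(Y)|^2_{Q_k}\le\alpha(\lambda)\le2(1+\lambda)\varepsilon\quad\text{if }H\preceq\lambda Q_k^{-1},\qquad \int_0^\infty\frac{\alpha(\lambda)}{(1+\lambda)^2}\,d\lambda=2\varepsilon.\tag{4}$$

Given $X_{1:t}$, apply (2) to $p_t$ and $p_t'$ with $\Lambda=Q_t^{-1}$. Put $\Sigma^\lambda=(\Sigma_t^{-1}+\lambda Q_t^{-1})^{-1}$. The Gaussian update formula and Lemma 6(b) give

$$Z_t-m_\lambda'=\Sigma^\lambda\big[\Sigma_t^{-1}(Z_t-\mu_t)-(\lambda Q_t^{-1})^{1/2}N\big],\qquad \Sigma_t^{-1}(Z_t-\mu_t)=\sum_{k=1}^tB_{k:t}^\top\xi_k.$$

Group the term in $N$ with $\xi_t$. Condition the $k$th term first on $(X_{1:t},Y_\lambda,Z_{\ne k})$ and then on $(X_{1:t},Y_\lambda)$. This yields

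$$m_\lambda-m_\lambda'=\Sigma^\lambda\,\mathbb E\big[e_t(Z_{\ne t},Y_\lambda)+r\,\big|\,X_{1:t},Y_\lambda\big],\qquad r=\sum_{k<t}B_{k:t}^\top e_k.$$

We bound the two terms separately. We have $\Sigma^\lambda\preceq Q_t/(1+\lambda)$ by Lemma 6(a), and the measurement $(Z_{\ne t},Y_\lambda)$ has information at most $(\lambda+\beta)Q_t^{-1}$. Since $1+\lambda+\beta\le(1+\beta)(1+\lambda)$, (4) gives

$$\int_0^\infty\mathbb E\big|\Sigma^\lambda e_t(Z_{\ne t},Y_\lambda)\big|^2_{Q_t^{-1}}\,d\lambda\le\int_0^\infty\frac{\alpha(\lambda+\beta)}{(1+\lambda)^2}\,d\lambda\le2(1+\beta)^2\varepsilon.$$

For the second term, $\frac{d}{d\lambda}\Sigma^\lambda=-\Sigma^\lambda Q_t^{-1}\Sigma^\lambda$, so $\int_0^\infty|\Sigma^\lambda r|^2_{Q_t^{-1}}d\lambda=|r|^2_{\Sigma_t}$. The inequalities of Jensen and Minkowski now give

$$\sqrt{D_t}\le(1+\beta)\sqrt\varepsilon+\big(\tfrac12\mathbb E|r|_{\Sigma_t}^2\big)^{1/2}.\tag{5}$$

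*Proof of C2.* By Lemma 6(a), $|B_{k:t}^\top e_k|_{\Sigma_t}\le\gamma^{t-k}|e_k|_{Q_k}$. By (4), $\mathbb E|e_k|_{Q_k}^2\le2(1+2\beta)\varepsilon$. Since $\gamma/(1-\gamma)\le2(1+\beta)$, (5) yields

$$\sqrt{D_t}\le(1+\beta)\big(1+2\sqrt{1+2\beta}\big)\sqrt\varepsilon\le(1+2\sqrt2)(1+\beta)^{3/2}\sqrt\varepsilon.$$

Finally, $(1+2\sqrt2)^2<15$. ∎

*Proof of C1.* Take $\beta=\rho^2/(1-\rho^2)$, so that $\gamma=\rho$ and $1+2\beta\le1/(1-\rho)$. To improve on C2 we need cancellation among the $e_k$. The obstacle is that the weights $B_{k:t}$ depend on the observations. The first two steps replace them by deterministic weights.

*Step 1: exponential weights.* Fix $v\in\mathbb R^d$. Put $y_k=B_{k:t}v$, $\theta_k=\rho^{-(t-k)/2}$ and $\tilde y_k=\theta_ky_k$. By Lemma 6(b), $(Py)_k=0$ for $k<t$ and $(Py)_t=\Sigma_t^{-1}v$. Using $2\theta_j\theta_k=\theta_j^2+\theta_k^2-(\theta_j-\theta_k)^2$, we obtain

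$$|\tilde y|_P^2=|v|^2_{\Sigma_t^{-1}}+\sum_{k<t}(\theta_k-\theta_{k+1})^2\,y_k^\top A^\top\Gamma^{-1}y_{k+1}.$$

Direct multiplication gives $(\Sigma_k^{-1}+J_+)B_k=A^\top\Gamma^{-1}$. Therefore, by A2 and Lemma 6(a),

$$y_k^\top A^\top\Gamma^{-1}y_{k+1}=|y_k|^2_{\Sigma_k^{-1}+J_+}\le(1+\beta)\rho^{2(t-k)}|v|^2_{\Sigma_t^{-1}}.$$

Since $(\theta_k-\theta_{k+1})^2=\rho^{-(t-k)}(1-\sqrt\rho)^2$, summing gives

$$|\tilde y|_P^2\le\Big(1+\frac{\rho}{(1+\sqrt\rho)^2(1+\rho)}\Big)|v|^2_{\Sigma_t^{-1}}\le\tfrac98|v|^2_{\Sigma_t^{-1}}.$$

Let $\tilde e_k=e_k/\theta_k$ for $k<t$, and let $\tilde e_t=0$. Then $v^\top r=\tilde y^\top\tilde e\le|\tilde y|_P|\tilde e|_{P^{-1}}$. Taking the supremum over $v$ gives

$$|r|^2_{\Sigma_t}\le\tfrac98|\tilde e|^2_{P^{-1}}.$$

*Step 2: decoupling.* We have $I=\mathbf Q+\mathbf QG$. For any vectors $x$ and $y$, Cauchy–Schwarz gives

$$x^\top y=(\mathbf Qx)^\top y+(\mathbf Qx)^\top Gy\le|\mathbf Qx|_{C+G}\,|y|_{C^{-1}+G}.$$

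Thus $P^{-1}\preceq\mathbf Q(C+G)\mathbf Q=\mathbf Q+\mathbf Q(C-I)\mathbf Q$. With $a_k=Q_ke_k$, it follows that

$$\mathbb E|r|^2_{\Sigma_t}\le\frac98\sum_{k<t}\rho^{t-k}\Big[\mathbb E|e_k|^2_{Q_k}+2\sum_{j<k}\big|\mathbb E\,a_k^\top A^{k-j}a_j\big|\Big].\tag{6}$$

*Step 3: correlations.* Since $Q_k^2\preceq Q_k$, (4) gives

$$\mathbb E|a_k|^2\le\mathbb E|e_k|^2_{Q_k}\le\frac{2\varepsilon}{1-\rho}.$$

The same bound therefore holds for the term $j=k-1$ of the inner sum in (6).

Now let $k-j\ge2$, and put $l=\lfloor(k-j)/2\rfloor$ and $i=j+l$. Given $Z_i$, the vectors $a_j$ and $a_k$ are independent. The cross-covariance of $Z_i$ with either $Z_j$ or $Z_k$ has norm at most $\rho^l$. As a measurement of either state, $Z_i$ thus has information at most $\lambda_lI$, where $\lambda_l=\rho^{2l}/(1-\rho^{2l})$.

By Lemma 7(a), $\mathbb E[a_j\mid Z_i]=\mathbb E[Q_je_j(Z_i)\mid Z_i]$. By A1 and (4), this vector has second moment at most $\alpha(\lambda_l)$. The same holds for $\mathbb E[a_k\mid Z_i]$. Consequently

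$$\big|\mathbb E\,a_k^\top A^{k-j}a_j\big|\le\rho^{k-j}\alpha(\lambda_l).$$

With $\lambda_0=\infty$, we have $\int_{\lambda_l}^{\lambda_{l-1}}(1+\lambda)^{-2}d\lambda=\rho^{2l}/\beta$. Since $\alpha$ is nondecreasing, (4) gives

$$\sum_{j\le k-2}\big|\mathbb E\,a_k^\top A^{k-j}a_j\big|\le(1+\rho)\sum_{l\ge1}\rho^{2l}\alpha(\lambda_l)\le2(1+\rho)\beta\varepsilon\le\frac{2\varepsilon}{1-\rho}.$$

The bracket in (6) is therefore at most $10\varepsilon/(1-\rho)$. Substituting into (5),

$$\sqrt{D_t}\le\Big(\frac1{1+\rho}+\sqrt{\frac{45\rho}8}\Big)\frac{\sqrt\varepsilon}{1-\rho}.$$

The factor in parentheses increases on $[0,1]$ and is less than 3 at $\rho=1$. ∎

### 3.3 Total variation

*Proof of C3.* Under $\pi$, the conditional law of $z_k$ given all other states is the posterior obtained from the prior $u_k$ and the measurement $Z_{\ne k}$. Under $\pi'$, it is the posterior obtained from $u_k'$ and the same measurement. By Lemma 8(a), the expected $L_1$ distance between these two conditional laws is at most $2\delta$.

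Fix $0\le s<t$. Let $w$ and $w'$ be the laws of $z_{s+1:t}$ under $\pi$ and $\pi'$ given $z_s=Z_s$, with no conditioning if $s=0$. We claim that

$$\mathbb E\|w-w'\|\le6(1+2\beta)^2(t-s)\delta.\tag{7}$$

For $t-s=1$ this follows from the previous paragraph. Otherwise, split the sites $s+1,\dots,t$ into the odd ones, $U$, and the even ones, $V$. Under both laws, the sites in either group are independent given the other group. The $L_1$ distance is subadditive over product densities, so in the notation of Lemma 8,

$$\mathbb E(\omega_U+\omega_V)\le2(t-s)\delta.$$

The precision of $w'$ is a principal submatrix of $P$. The largest canonical correlation of $U$ and $V$ is $\|P_{UU}^{-1/2}P_{UV}P_{VV}^{-1/2}\|_{\rm op}$, which is at most $\kappa=2\gamma/(1+\gamma^2)$ by Lemma 6(c). Since $1-\kappa^2=(1+2\beta)^{-2}$, Lemma 8(b) gives (7). Taking $s=0$ and passing to the last marginal proves C3. ∎

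*Proof of C4.* Assume $K<\infty$. Let $1\le m<t$ and $s=t-m$. The density $p_t$ is the average of $\pi(z_t\mid Z_s)$ given $X_{1:t}$. Convexity and (7) give

$$\Delta_t\le6(1+2\beta)^2m\delta+\mathbb E\|\pi'(z_t\mid Z_s)-p_t'\|.\tag{8}$$

Put

$$V_s=(P^{-1})_{ss},\qquad h=V_s^{-1/2}(Z_s-\nu_s),\qquad T=\Sigma_t^{1/2}B_{s:t}^\top V_s^{-1/2}.$$

In the coordinate $\Sigma_t^{-1/2}(z_t-\mu_t)$, the two Gaussians in (8) are $\mathcal N(Th,I-TT^\top)$ and $\mathcal N(0,I)$. Because $V_s^{-1}\preceq P_{ss}\preceq(1+2\beta)Q_s^{-1}$, Lemma 6(a) gives

$$\|T\|_{\rm op}\le\sigma:=\gamma^m\sqrt{1+2\beta}.$$

If $\sigma^2\le1/2$, the relative entropy of the first Gaussian with respect to the second is at most $\frac12\sigma^2(|h|^2+d)$. Here we used $-x-\log(1-x)\le x$ on $[0,1/2]$. Apply Pinsker's inequality in this case and the trivial bound 2 otherwise. In both cases, the last term of (8) is at most $3\sigma(\mathbb E|h|^2+d)^{1/2}$.

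In (3), $\zeta_k$ is centered, has covariance $J_k$, and is independent of $(Z_k,X_k)$. Hence $\mathbb E|\xi_k|_{Q_k}^2\le K+2\beta d$. Since $Z-\nu=P^{-1}\xi$, Lemma 6(b) and Minkowski's inequality give

$$\mathbb E|h|^2\le(1+2\beta)\,\mathbb E|Z_s-\nu_s|^2_{Q_s^{-1}}\le(1+2\beta)\Big(\frac{1+\gamma}{1-\gamma}\Big)^2(K+2\beta d).$$

Thus $\Delta_t\le c_\beta'\big(m\delta+\gamma^m\sqrt{K+d}\big)$, where $c'_\beta$ depends only on $\beta$. By C3, this also holds for $m\ge t$. Choose

$$m=\Big\lceil\frac{\log(e+(K+d)/\delta)}{\log(1/\gamma)}\Big\rceil.$$

Then $\gamma^m\sqrt{K+d}\le\delta$, and C4 follows. ∎

*Proof of C5.* The laws of $z_{t-1}$ given $z_t$ under $\pi$ and $\pi'$ are the conditionals of $p_{t-1}(z_{t-1})\tau(z_{t-1},z_t)$ and $p'_{t-1}(z_{t-1})\tau(z_{t-1},z_t)$. Three successive uses of Lemma 8(a) bound the expected $L_1$ distances between the following laws under $\pi$ and $\pi'$:

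- for $z_{t-1}$ given $z_t=Z_t$, by $2\Delta_{t-1}$;
- for the pair $(z_{t-1},z_t)$, by $\Delta_t+2\Delta_{t-1}$;
- for $z_t$ given $z_{t-1}=Z_{t-1}$, by $2(\Delta_t+2\Delta_{t-1})$.

Let $b(z_{t-1}\mid z_t)$ be the backward transition density of the state process. The laws in the last item are also the conditionals of

$$w=u_t(z_t)\,b(z_{t-1}\mid z_t)\qquad\text{and}\qquad w'=u'_t(z_t)\,b(z_{t-1}\mid z_t).$$

These two densities have the same conditionals given $z_t$, and $\|w-w'\|=\|u_t-u_t'\|$. The density $w'$ is Gaussian. Its squared canonical correlations are $x/(1+x)$, where $x\le\beta$ ranges over the eigenvalues of $Q_t^{1/2}J_-Q_t^{1/2}$. Lemma 8(b) with $\kappa=\gamma$ gives $\delta\le3(1+\beta)\cdot2(\Delta_t+2\Delta_{t-1})$. ∎

### 3.4 Proof of Corollary 5

Take $S=I$. Let $g_n=\eta_d(\cdot;f^{(n)}_t,Q^{(n)}_t)$. Since $\mathbb Eu_t=p$, we have $\|\mathbb Eg_n-p\|\to0$.

By Markov's inequality, for large $R$ and $n$ the density $g_n$ gives mass at least $3/4$ to the centered ball of radius $R$, with probability as close to one as we like. Such a Gaussian has its mean in the ball and covariance at most $4R^2I$. Hence the pairs $(f^{(n)}_t,Q^{(n)}_t)$ are tight.

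Let $(\bar f,\bar Q)$ be a subsequential limit in law. Passing to the limit in characteristic functions shows that the mixture of the laws $\mathcal N(\bar f,\bar Q)$ is $\mathcal N(0,I)$. Therefore

$$\mathbb E\exp\big(\lambda v^\top\bar f+\tfrac12\lambda^2v^\top(\bar Q-I)v\big)=1\qquad\text{for all }\lambda\text{ and }v.$$

Letting $\lambda\to\infty$ and applying Fatou's lemma for a countable dense set of $v$ gives $\bar Q\preceq I$ almost surely. So $(\lambda_{\max}(Q^{(n)}_t)-1)_+\to0$ in probability. As $d$ is fixed, the $L_1$ change in $g_n$ caused by truncation tends to zero in probability. The truncated model thus has $\delta\to0$, and C3 applies.

For the conditional mean and covariance, the inequality $(Q\wedge I)^{-1}\preceq Q^{-1}+I$ gives $K\le d+\mathbb E\operatorname{tr}Q^{(n)}_t\le2d$. Then C4 applies. ∎

### 3.5 Lemmas

**Lemma 6** (Gaussian path). *In the notation of Section 3.1:*

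(a) *$\Sigma_k\preceq Q_k$ and $\|\Sigma_k^{-1/2}B_k\Sigma_{k+1}^{1/2}\|_{\rm op}\le\gamma$ for $k\geq 1$.*

(b) *$(P^{-1})_{kt}=B_{k:t}\Sigma_t$, and $\|Q_j^{-1/2}(P^{-1})_{jk}Q_k^{-1/2}\|_{\rm op}\le\gamma^{|j-k|}$.*

(c) *With $\kappa=2\gamma/(1+\gamma^2)$, every $y\in\mathbb R^{td}$ satisfies $2\sum_{k<t}|y_{k+1}^\top P_{k+1,k}y_k|\le\kappa\sum_k|y_k|^2_{P_{kk}}$.*

*Proof.* (a) If $\Sigma_k\preceq I$, then $M_k\preceq I$. By (1) and A1, $\Sigma_{k+1}\preceq Q_{k+1}\preceq I$ and $\Sigma_{k+1}\preceq M_k$. By induction, these bounds hold for all $k$.

Next, $J_+\preceq\beta\Sigma_k^{-1}$ is equivalent to $A\Sigma_kA^\top\preceq\beta\Gamma$, and hence to $A\Sigma_kA^\top\preceq\gamma^2M_k$. Therefore

$$B_k^\top\Sigma_k^{-1}B_k=M_k^{-1}A\Sigma_kA^\top M_k^{-1}\preceq\gamma^2M_k^{-1}\preceq\gamma^2\Sigma_{k+1}^{-1}.$$

(b) Under $\pi'$, the law of $z_k$ given $z_{k+1:t}$ is proportional to $p_k'(z_k)\tau(z_k,z_{k+1})$. Its mean is $B_kz_{k+1}$ plus a constant, and its covariance is $\Sigma_k-B_kM_kB_k^\top$. With $V_k=(P^{-1})_{kk}$, we get $(P^{-1})_{jk}=B_{j:k}V_k$ for $j\le k$, and

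$$V_t=\Sigma_t,\qquad V_k=\Sigma_k-B_k(M_k-V_{k+1})B_k^\top.$$

Backward induction gives $V_k\preceq\Sigma_k$. The norm bound now follows from (a).

(c) Let $\sigma_i$ be the singular values of $A$, and put $j_i=\sigma_i^2/(1-\sigma_i^2)$. The matrices $J_-$ and $J_+$ have eigenvalues $j_i$ in the left and right singular bases of $A$, respectively. In the same bases, $\Gamma^{-1}A$ has singular values

$$\sqrt{j_i(1+j_i)}\le\tfrac12\big(j_i/\gamma+\gamma(1+j_i)\big)=j_i/\kappa+\gamma/2.$$

Hence

$$2|y_{k+1}^\top\Gamma^{-1}Ay_k|\le|y_{k+1}|^2_{J_-/\kappa+\gamma I/2}+|y_k|^2_{J_+/\kappa+\gamma I/2}.$$

After summation over $k$, the matrix acting on $y_k$ is at most $J_k/\kappa+\gamma Q_k^{-1}$. This is at most $\kappa(J_k+Q_k^{-1})$, because $J_k\preceq2\beta Q_k^{-1}$ and $\kappa-\gamma=2\beta(1/\kappa-\kappa)$. ∎

**Lemma 7** (Residuals).

(a) *If $(Y,Y')$ is a measurement of $Z_k$, then $\mathbb E[e_k(Y,Y')\mid X_k,Y]=e_k(Y)$.*

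(b) *There is a nondecreasing function $\alpha$, the same for all $k$, that satisfies (4).*

*Proof.* (a) Let $\bar L,\bar R,\bar N$ belong to $(Y,Y')$, and let $L,R,N$ belong to $Y$. Let $\Pi$ be the coordinate projection with $N=\Pi\bar N$. Given $(Z_k,X_k,N)$, the mean of $\bar N$ is $\bar R\,\Pi^\top R^{-1}N$. So the mean of $\bar L^\top\bar R^{-1}\bar N$ is $L^\top R^{-1}N$. The tower property gives the claim.

(b) The statistic $W=L^\top R^{-1}Y$ is sufficient for $Z_k$ given $X_k$, and it has law $\mathcal N(HZ_k,H)$ given $(Z_k,X_k)$. Also,

$$e_k(Y)=(Q_k^{-1}+H)\,\mathbb E[Z_k\mid X_k,W]-Q_k^{-1}f_k-W.$$

The law of $(X_k,e_k(Y))$ therefore depends on the measurement only through $H$. Define $\alpha(\lambda)=\mathbb E|e_k(Y)|^2_{Q_k}$ for $H=\lambda Q_k^{-1}$. By stationarity, this does not depend on $k$.

If $H\preceq\lambda Q_k^{-1}$, adjoin $Y'=(\lambda Q_k^{-1}-H)^{1/2}Z_k+N'$, with $N'$ an independent standard normal vector. Part (a) and Jensen's inequality give $\mathbb E|e_k(Y)|^2_{Q_k}\le\alpha(\lambda)$. In particular, $\alpha$ is nondecreasing.

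Apply (2) to $u_k$ and $u_k'$ with $\Lambda=Q_k^{-1}$. The display above reads $e_k(Y_\lambda)=(1+\lambda)Q_k^{-1}(m_\lambda-m_\lambda')$, which gives the integral identity in (4). Finally, monotonicity gives

$$\frac{\alpha(\lambda)}{1+\lambda}\le\int_\lambda^\infty\frac{\alpha(s)}{(1+s)^{2}}\,ds\le2\varepsilon.\qquad∎$$

**Lemma 8** (Conditionals). *Let $w$ and $w'>0$ be densities of a pair $(U,V)$, with $V$-marginals $w_V$ and $w_V'$. Put $\omega_V=\mathbb E_{V\sim w_V}\|w(\cdot\mid V)-w'(\cdot\mid V)\|$, and define $\omega_U$ symmetrically.*

(a) *$\omega_V\le2\|w-w'\|$ and $\|w-w'\|\le\|w_V-w_V'\|+\omega_V$.*

(b) *If $w'$ is Gaussian, with canonical correlations at most $\kappa<1$, then $\|w-w'\|\le3(\omega_U+\omega_V)/(1-\kappa^2)$.*

*Proof.* Part (a) is standard; compare [MY20]. Both inequalities follow from the triangle inequality, since the density $w_V(v)w'(u\mid v)$ is at distance $\omega_V$ from $w$ and at distance $\|w_V-w_V'\|\le\|w-w'\|$ from $w'$.

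For (b), take expectations under $w'$. Put $F=w/w'$, $a=\mathbb E[F\mid U]$ and $b=\mathbb E[F\mid V]$. Then $\omega_U=\mathbb E|F-a|$ and $\omega_V=\mathbb E|F-b|$.

For jointly Gaussian vectors, the correlation of any square-integrable $\phi(U)$ and $\psi(V)$ is at most the largest canonical correlation [KR60]. So $\operatorname{Var}(\phi-\psi)\ge(1-\kappa^2)\operatorname{Var}\phi$. Apply this to level sets. With $\tilde a$ an independent copy of $a$,

$$\begin{aligned}\omega_U+\omega_V\ge\mathbb E|a-b|&=\int_0^\infty\mathbb E\big(1_{\{a>s\}}-1_{\{b>s\}}\big)^2ds\\&\ge(1-\kappa^2)\int_0^\infty\operatorname{Var}1_{\{a>s\}}\,ds\\&=\tfrac12(1-\kappa^2)\,\mathbb E|a-\tilde a|\ \ge\ \tfrac12(1-\kappa^2)\,\mathbb E|a-1|.\end{aligned}$$

The claim follows from $\|w-w'\|\le\omega_U+\mathbb E|a-1|$. ∎

## 4 Examples

Throughout this section, $d=1$, $S=1$ and $A=\rho\in(0,1)$.

### 4.1 Many weakly tuned neurons

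Let $X_t\in\{-1,1\}^n$ have conditionally independent coordinates, with

$$\mathsf P(X_{ti}=x\mid Z_t=z)=\frac{e^{xz/\sqrt n}}{2\cosh(z/\sqrt n)}.$$

Take $f(x)=\sum_ix_i/(2\sqrt n)$ and $Q=1/2$. The derivative of $\log(u_t/u_t')$ is $z-\sqrt n\tanh(z/\sqrt n)$, which has absolute value at most $|z|^3/(3n)$.

The logarithmic Sobolev inequality [Gro75] for a Gaussian of variance $1/2$ bounds the relative entropy by one quarter of the relative Fisher information. So $\varepsilon\le\mathbb EZ_t^6/(36n^2)=5/(12n^2)$, and C1 gives

$$\sup_tD_t\le\frac{15}{4(1-\rho)^2n^2}.$$

The variances $\Sigma_t$ do not depend on $n$. The posteriors therefore do not concentrate, and the theorem of [Bur18] does not apply.

At $t=2$, the DKF has precision $1+1/M_1$, where $M_1=1-\rho^2/2$. The robust DKF has precision $2+1/M_1$, and the unfiltered estimate $u_2'$ has precision 2. Both stay a positive distance from $p_2'$, so both are inconsistent in this example.

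### 4.2 A constant bias

Let the observations be independent of the states, and take $f\equiv b$ and $Q\equiv1$. Then $p_t=p$, $\Sigma_t=1$ and $\mu_t=b+\rho\mu_{t-1}$. Hence $\varepsilon=b^2/2$ and

$$D_t=\Big(\frac{1-\rho^t}{1-\rho}\Big)^2\varepsilon.$$

Letting $t\to\infty$ shows that C1 is optimal up to the factor 9.

### 4.3 Rare outliers

Let the $X_t$ be Bernoulli$(q)$ variables independent of the states. Take $f(x)=x/\sqrt q$ and $Q\equiv1$. Then $K=2$. Since $\|\eta_1(\cdot;b,1)-p\|\ge1/2$ for $b\ge1$, we also have $q/2\le\delta\le2q$.

Put $m=\lfloor\log(1/q)/(2\log(1/\rho))\rfloor$ and let $t>m$. The mean $\mu_t=\sum_{l<t}\rho^lf_{t-l}$ is at least 1 whenever one of $X_{t-m},\dots,X_t$ equals 1. As $q\to0$,

$$\Delta_t\ge\tfrac12\big(1-(1-q)^{m+1}\big)\sim\frac{q\log(1/q)}{4\log(1/\rho)}.$$

So the rate $\delta\log(1/\delta)$ in C4 is attained.

If we take $f(x)=\rho^{-1/q}x$ instead, the same argument gives $\sup_t\Delta_t\ge\frac12(1-e^{-1})$, while $\delta\le2q$. Thus no time-uniform bound in terms of $\delta$ and $\beta$ alone tends to zero with $\delta$.

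## 5 Discussion

Theorem 1 reduces the accuracy of the DKF to the accuracy of one regression problem. It assumes no smoothness, positivity or boundedness of the likelihood, and no stability of the true filter.

The bounds are averages over observations from the true model, and the linear Gaussian dynamics must be correctly specified. We have located the best constant in C1 only within $[1,9]$. We do not claim that the dependence on $\beta$ in C2–C5 is optimal. The examples in Sections 4.2 and 4.3 use a misspecified $f$, so better rates may hold when $f$ and $Q$ are the exact conditional moments.
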